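\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Mixed Staleness in Pipelined Gradient Coding:\\
A Sharp Threshold at Depth $2c$ for Steady Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In pipelined gradient coding (PGC), each worker refreshes one of its $c$ stored gradients per step. The cyclic repetition (CR) variant averages copies of a gradient that have different ages, and it was observed to outperform both the fractional repetition (FR) variant and distributed gradient descent (DGD). We quantify the worst-case value of this mixed staleness. We assume a constant learning rate, $L$-smooth convex partition losses with a common minimizer and a strongly convex average, random stragglers, and a sufficiently large number of workers and condition number. For the original scheme, the critical learning rate of CR is exactly $(2c/L)\sin^2(\pi/2c)$ when $c\ge3$. It exceeds that of FR by only a constant factor, and both variants are $\Theta(c)$ times slower than DGD. This slowdown persists for every evaluation order whose age distribution is constant in time and whose staleness is below $(2-\epsilon)c$. In contrast, when $c$ is a large power of two, we construct such an order with staleness below $(2+\epsilon)c$ that makes CR $c/\mathrm{polylog}(c)$ times \emph{faster} than DGD, with the same encoder, decoder and update rule. No deterministic order gains more than $O(c)$, and under FR every deterministic order with staleness $O(c)$ remains $\Omega(c)$ times slower than DGD.
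\end{abstract}

\section{Introduction}

Gradient coding (GC)~\cite{tandon} protects distributed training against $s$ stragglers by storing $c=s+1$ dataset partitions on each of $n$ workers. Its price is $c$ gradient evaluations per worker and step. Su and Li~\cite{pgc} recently proposed pipelined gradient coding (PGC), in which a worker rotates through its partitions, evaluates one per step, and uploads the sum of its $c$ latest gradients. Assuming that the staleness error is small, they give convergence guarantees at learning rates of order $1/(n^2L)$ for fractional repetition (FR) and $1/(ncL)$ for cyclic repetition (CR).

Their experiments go beyond these guarantees. PGC needs fewer steps than distributed gradient descent (DGD), and CR needs fewer than FR, although the two placements produce identical iterates in classical GC. They attribute the second effect to \emph{mixed staleness}: the FR decoder uses one copy of each partition's gradient, whereas the CR decoder averages up to $c$ copies of different ages.

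In this paper, we ask how much mixed staleness can be worth. We keep the encoder, the decoders and the constant-step update of~\cite{pgc}, and vary only the deterministic \emph{order} in which workers visit their partitions. The \emph{depth} of an order is the longest time for which a gradient is kept. It equals $c$ for the rotation. An order is \emph{steady} if the age distribution of the stored gradients is the same at every step, as it is for the rotation.

Our results concern smooth convex losses with a common minimizer and condition number $\kappa$, under random stragglers, with $n$ and $\kappa$ sufficiently large. We count the worst-case number of steps per constant-factor reduction of the error, in the long run. For DGD it is $\Theta(\kappa)$.
\begin{itemize}
\item \emph{The rotation} (Theorem~\ref{thm:rot}). We find the exact critical learning rate of PGC-CR for $c\ge3$. It is strictly larger than that of PGC-FR, by a factor asymptotically between $1.125$ and $1.27$. Both need $\Theta(c\kappa)$ steps.
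\item \emph{Depth below $2c$} (Theorem~\ref{thm:barrier}). Every steady order of depth at most $(2-\epsilon)c$ needs $\Omega_\epsilon(c\kappa)$ steps.
\item \emph{Depth above $2c$} (Theorem~\ref{thm:lanes}). If $c$ is a large power of two dividing $n$, a steady order of depth at most $(2+\epsilon)c$ lets PGC-CR use only $(\kappa/c)\,\mathrm{polylog}(c)$ steps. Every order needs $\Omega(\kappa/c)$ (Lemma~\ref{lem:univ}).
\item \emph{No mixing} (Theorem~\ref{thm:fr}). PGC-FR needs $\Omega(c\kappa)$ steps under every order of depth $O(c)$.
\end{itemize}
Thus mixed staleness is worth a constant factor at depth $c$, and a factor $c^{2-o(1)}$ once gradients may become slightly more than twice as stale. The construction is asymptotic, and we make no claim about its performance at the small values of $c$ tested in~\cite{pgc}.

\section{Related Work}

Exact gradient codes~\cite{tandon,raviv} reproduce the iterates of DGD, so the placement does not affect their number of steps. Sequential GC~\cite{seq} codes across rounds but still recovers exact gradients. To our knowledge, \cite{pgc} is the only work that compares placements through the staleness that they induce, and it proves no lower bounds.

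PGC-FR is a block version of the incremental aggregated gradient (IAG) method~\cite{blatt}. For delays up to $\tau$, the analysis of IAG has progressed from~\cite{gop} to learning rates of order $1/(\tau L)$ and $O(\tau\kappa)$ steps~\cite{vanli,fj,zhu}. These bounds deteriorate as the depth grows. Sampling at random gives the stochastic average gradient method, whose learning rate is of order $1/L$~\cite{sag}. When all gradients have the same delay, a slowdown linear in the delay is unavoidable~\cite{ass}, also for momentum methods~\cite{dream}. That lower bound does not cover PGC, where some gradients are always fresh. Mitliagkas \emph{et al.}~\cite{mit} showed that random geometric staleness acts as momentum in expectation. Our construction builds on this view, but it needs a deterministic order, bounded depth, and a worst-case guarantee for heterogeneous losses.

Several of our tools are classical. The linear stability limit $\pi^2/2$ for a uniformly distributed delay is well known (see~\cite{stepan} for such equations). Theorem~\ref{thm:rot} shows that its discrete analogue is exact for all smooth strongly convex losses under CR, but not under FR. Levin and Nohel~\cite{ln} showed that convex delay kernels keep a scalar continuous-time equation stable at every gain, and our age distribution approximates such a kernel. The constant $2$ comes from the extremal problem for positive definite functions on an interval~\cite{bk}. Lemma~\ref{lem:crit} is a multiplier criterion in the style of~\cite{zf,lrp}. The counterexample for the FR rotation adapts the cycles of Goujaud \emph{et al.}~\cite{gtd}. Theorem~\ref{thm:fr} hides the links of a chain in partitions that are not being evaluated, an idea of Woodworth and Srebro~\cite{ws}, whose oracle bound gives $\Omega(c\sqrt\kappa)$ steps.

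\section{Preliminary and Motivation}
\label{sec:prelim}

Let $f_i$ be the loss on partition $D_i$, and let $F=\frac1n\sum_{i=0}^{n-1}f_i$. Each $f_i$ is convex with an $L$-Lipschitz gradient, $F$ is $\lambda$-strongly convex with minimizer $\beta^*$, and $\kappa=L/\lambda$. We assume $\nabla f_i(\beta^*)=0$ for all $i$, as the relative variance bound in~\cite{pgc} also requires. Otherwise, stragglers can move PGC-CR away from $\beta^*$. For a decoder that always gives each partition total weight $1/n$, this assumption loses no generality, since subtracting $\ip{\nabla f_i(\beta^*)}{\beta}$ from each $f_i$ leaves the iterates unchanged.

Each worker stores one gradient for each of its $c$ partitions. An \emph{order} is a fixed table that names, for every worker and step $t\in\mathbb Z$, one partition whose stored gradient is re-evaluated at $\beta^{(t)}$. We set $\beta^{(t)}=\beta^{(0)}$ for $t\le0$, which reproduces the warm-up step of~\cite{pgc}. The \emph{depth} is the least $\tau$ such that every stored gradient is re-evaluated in any $\tau$ consecutive steps. Hence $\tau\ge c$.

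Each worker uploads the sum of its stored gradients. As in~\cite{pgc}, a straggler keeps evaluating, and only its upload is lost. For $t\ge0$, the master decodes $\hat g^{(t)}$ and sets $\beta^{(t+1)}=\beta^{(t)}-\eta\hat g^{(t)}$. Let $\bar g^{(t)}$ be the average of all $nc$ stored gradients.
\begin{itemize}
\item In \emph{PGC-FR}, $c\mid n$, and each group of $c$ workers shares $c$ consecutive partitions and one order. The master adds one upload per group and divides by $n$. Thus $\hat g^{(t)}=\bar g^{(t)}$ for any $s=c-1$ stragglers.
\item In \emph{PGC-CR}, worker $W_j$ holds $D_j,\dots,D_{j+c-1}$, with indices modulo $n$. The master divides the sum of the $n-s$ received uploads by $(n-s)c$. The stragglers are a uniformly random $s$-set, independent across steps, so $\hat g^{(t)}$ has conditional mean $\bar g^{(t)}$.
\end{itemize}
Our construction also works with a third decoder, \emph{averaged FR}. It uses the FR placement, but the workers of a group may follow different orders, and the master uses the average of the uploads received from each group. Here we allow any $s$ stragglers at each step.

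For a given scheme and $\eta$, let $\Delta_T$ be the supremum of
\[
\E[F(\beta^{(T)})-F(\beta^*)]\,/\,(F(\beta^{(0)})-F(\beta^*))
\]
over all losses as above, all dimensions and all initial points. The \emph{convergence exponent} is $\Gamma=\liminf_{T\to\infty}-\frac1T\ln\Delta_T$. Thus $1/\Gamma$ is the long-run number of steps per factor $e$, and $\Gamma\le0$ means that no geometric guarantee holds. DGD with its best learning rate has $\Gamma=\Theta(1/\kappa)$ for $\kappa\ge4$.

\begin{lemma}
\label{lem:univ}
Let $\kappa\ge4$. Under any order, PGC-FR and PGC-CR satisfy $\Gamma\le19\eta\lambda$, and $\Gamma\le0$ if $\eta\ge4c/(L-\lambda)$. Hence $\Gamma\le76c/(\kappa-1)$ for every $\eta$.
\end{lemma}

Lemma~\ref{lem:univ}, proved in Appendix~\ref{app:univ}, shows that staleness can beat DGD by more than a constant only by permitting a larger learning rate. We therefore study which learning rates an order permits.

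\section{Pipelined Gradient Coding with \\ Shallow Pipelines}

\subsection{Coding Scheme}

An order is \emph{steady} if the fraction $p_l$ of stored gradients of age $l$ does not depend on the step. Then $1/c=p_0\ge p_1\ge\cdots$. Define the \emph{lifetime} $\ell\in\{1,\dots,\tau\}$ as a random variable with $\Pr(\ell>l)=cp_l$, so that $\E\ell=c$. Let
\[
P(z)=\textstyle\sum_l p_lz^{-l},\qquad S(\omega)=\E\sin(\omega\ell).
\]
For $z=e^{\ii\omega}\ne1$, summing geometric series gives
\begin{equation}
\frac{P(z)}{z-1}=-\frac{1-\E z^{-\ell}}{4c\sin^2(\omega/2)}.
\label{eq:transfer}
\end{equation}

A steady order is \emph{$Q$-regular} if
\begin{equation}
\bar g^{(t)}=\textstyle\sum_l p_l\nabla F_{t-l}(\beta^{(t-l)}),
\label{eq:regular}
\end{equation}
where $F_u$ is the average loss of a set of partitions that depends only on $u\bmod Q$, and $F_1+\dots+F_Q=QF$.

In the \emph{rotation} of~\cite{pgc}, every worker evaluates its partition number $(t-1)\bmod c$ at step $t$. It is steady with $\ell=c$ under both placements. Under FR it is $c$-regular, with $F_u$ the average of the $f_i$ over $i\equiv u-1\pmod c$. Under CR every partition is evaluated at every step, so it is $1$-regular with $F_u=F$.

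\subsection{Convergence Analysis}

We use one condition for failure and one for convergence.

\begin{lemma}
\label{lem:res}
Consider PGC-FR or PGC-CR under a steady order. Let $\omega\in(0,\pi]$ satisfy $S(\omega)=0$ and $\E\cos(\omega\ell)<1$, and put
\[
h=\frac{4c\sin^2(\omega/2)}{1-\E\cos(\omega\ell)}.
\]
If $\kappa\ge2\tau^2+2$, then $\Gamma\le0$ for all $\eta\ge h/L$.
\end{lemma}

\begin{lemma}
\label{lem:crit}
Consider a $Q$-regular order with any of the three decoders. Let $M(z)=\sum_k w_k(1-z^{-k})$, where $k$ ranges over finitely many positive multiples of $Q$, $w_k\ge0$, and $\sum_kw_k=1$. Suppose that for some $\gamma>0$ and all $z\ne1$ with $|z|=1$,
\begin{equation}
\re\left[M(z)\left(\frac1{\eta L}+\frac{P(z)}{z-1}\right)\right]\ge\gamma|P(z)|^2.
\label{eq:crit}
\end{equation}
Let the integer $B\ge2$ be an upper bound on $\tau$, all $k$, $\eta L$, $1/(\eta L)$ and $1/\gamma$. There is an absolute constant $C$ such that, if $n\ge B^C$, then
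\begin{equation}
\Delta_T\le N(1-1/N)^T\quad\text{for all }T,
\label{eq:rate}
\end{equation}
with $N=2/(\eta\lambda)+B^C$. In particular, $\Gamma\ge1/N$.
\end{lemma}

Lemma~\ref{lem:crit} shows where mixing enters. Convexity relates two gradients only if they belong to the same function, so the lags $k$ must be multiples of $Q$. The CR rotation allows every lag, while the FR rotation allows only multiples of $c$. Define
\begin{gather*}
\eta_{\rm CR}=\frac{2c}{L}\sin^2\frac{\pi}{2c},\qquad
\eta_{\rm FR}^+=\frac{4c}{L}\sin^2\frac{\pi}{3c},\\
\eta_{\rm FR}^-=\frac1L\min_{\omega:\,\cos c\omega<0}\frac{2c\sin^2(\omega/2)}{|\cos c\omega|}.
\end{gather*}

\begin{theorem}
\label{thm:rot}
Let $c\ge3$ and use the rotation.
\begin{enumerate}
\item[(a)] Suppose that $\eta<\eta_{\rm CR}$ in PGC-CR, or $\eta<\eta^-_{\rm FR}$ in PGC-FR. There is $N_0$, depending only on $c$ and $\eta L$, such that \eqref{eq:rate} holds with $N=2/(\eta\lambda)+N_0$ for all $n\ge N_0$ and all $\lambda$.
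\item[(b)] Suppose that $\eta\ge\eta_{\rm CR}$ in PGC-CR, or $\eta>\eta^+_{\rm FR}$ in PGC-FR. Then $\Gamma\le0$ for all $n$ and all sufficiently large $\kappa$.
\end{enumerate}
\end{theorem}

We have $\eta^+_{\rm FR}<\eta_{\rm CR}$ for $c\ge3$, because $\sin(2x/3)/\sin x$ increases to $1/\sqrt2$ at $x=\pi/4$. As $c\to\infty$,
\[
cL\eta^-_{\rm FR}\to3.89\ldots,\quad cL\eta^+_{\rm FR}\to\tfrac{4\pi^2}{9},\quad cL\eta_{\rm CR}\to\tfrac{\pi^2}{2},
\]
where the first limit is the minimum of $\phi^2/(2|\cos\phi|)$ over $\cos\phi<0$. This gives the ratio stated in the introduction. The next theorem shows that no steady order of depth bounded away from $2c$ does substantially better.

\begin{theorem}
\label{thm:barrier}
Let $\epsilon\in(0,1]$ and $\kappa\ge10c^2$. Consider PGC-FR or PGC-CR under a steady order of depth at most $(2-\epsilon)c$. Then $\Gamma\le0$ whenever $\eta\ge10^4/(\epsilon^4cL)$, and for every $\eta$,
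\[
\Gamma\le\frac{2\cdot10^5}{\epsilon^4c\kappa}.
\]
\end{theorem}

For large $n$ and $\kappa$, Theorems~\ref{thm:rot} and~\ref{thm:barrier} show that the best exponent of the rotation is $\Theta(1/(c\kappa))$. In the worst case, it therefore uses as many evaluations per worker as classical GC, up to a constant. The proofs for this section are in Appendices~\ref{app:res}--\ref{app:barrier}.

\section{Pipelined Gradient Coding with \\ Deep Pipelines}

\subsection{Motivation}

Informally, stored gradients give the iterates inertia, and $S(\omega)$ measures the friction at frequency $\omega$. By Lemma~\ref{lem:res}, a zero of $S$ at a low frequency can force a small learning rate. Lifetimes spread uniformly over $[0,2c]$ have a sine transform that is nonnegative but touches zero. Slightly more depth leaves room for a few short lifetimes at every scale, which make it strictly positive.

A good age distribution is not enough when the losses differ, as Theorem~\ref{thm:fr} will show. We also need regularity with a small $Q$. We obtain it by letting several holders evaluate the same partition at the \emph{same} step and then keep the result for \emph{different} lengths of time.

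\subsection{Coding Scheme}

Let $c\mid n$ and $R^2\mid c$. Under both placements, each worker then holds one partition from each residue class modulo $c$, and each partition has one holder from each residue class.

Split $\{0,\dots,c/R-1\}$ into $R$ lists, called \emph{lanes}, of positive lengths $a_0,\dots,a_{R-1}$. For an integer $k=Rk'+r$ with $0\le r<R$, let $\sigma(k)$ be entry number $k'\bmod a_r$ of lane $r$. The value $\sigma(k)$ next occurs at $k+Ra_r$.

Write $j\bmod c=Rj'+o$ and $t=Rk+\rho$, with $0\le o,\rho<R$. In the \emph{lane order}, worker $W_j$ evaluates at step $t$ its unique partition $D_i$ with
\[
i\equiv R\,(\sigma(k+o)+j')+\rho\pmod c.
\]
It keeps this gradient for $R^2a_{(k+o)\bmod R}$ steps.

Partition $D_i$ is evaluated only at steps $t\equiv i\pmod R$. At such a step, each offset $o$ determines exactly one $j'$, and hence one holder. So $R$ holders evaluate $D_i$, with lifetimes $R^2a_0,\dots,R^2a_{R-1}$. The order is therefore steady, $\ell$ is uniform on this list, and the depth is $R^2\max_ra_r$. Equation~\eqref{eq:regular} holds with $F_u$ the average of the $f_i$ over $i\equiv u\pmod R$. Hence the order is $R$-regular, and so also $R^2$-regular.

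\subsection{Convergence Analysis}

We first choose the lane lengths.

\begin{lemma}
\label{lem:lanes}
Fix $\epsilon\in(0,1]$, and let $c$ be a sufficiently large power of two. Let $\delta=\epsilon/(200\log_2c)$, let $R$ be the least power of two that is at least $(44/\delta)^2\ln c$, and let $A=c/R^2$. There are positive integers $a_0,\dots,a_{R-1}\le(2+\epsilon)A$ with mean $A$ such that
\[
\textstyle\frac1R\sum_r\sin(a_r\theta)\ge2\theta\quad\text{for }0\le\theta\le\delta.
\]
\end{lemma}

The proof is probabilistic, but the resulting order is fixed and serves all losses.

\begin{theorem}
\label{thm:lanes}
There is an absolute constant $C'$ with the following property. Fix $\epsilon\in(0,1]$, let $c$ be a sufficiently large power of two, and let $n\ge c^{C'}$ be a multiple of $c$. The lane order given by Lemma~\ref{lem:lanes} is steady and has depth at most $(2+\epsilon)c$. With
\[
\eta=\frac{c\,\delta^3}{50R^4L}=\Theta\!\left(\frac{\epsilon^{11}c}{L\log^{15}c}\right),
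\]
both PGC-CR and averaged FR satisfy \eqref{eq:rate} with
\[
N=O\!\left(\frac{\kappa\log^{15}c}{\epsilon^{11}c}\right)+c^{C'}.
\]
\end{theorem}

For $\kappa\ge c^{C'+1}$, PGC-CR thus meets the limit of Lemma~\ref{lem:univ} up to a polylogarithmic factor, and the constant $2$ in Theorem~\ref{thm:barrier} cannot be increased. For averaged FR, the guarantee holds against arbitrary stragglers and without a common minimizer. The last theorem shows that the gain disappears when copies are not mixed.

\begin{theorem}
\label{thm:fr}
For each integer $K\ge1$ there is $C_K$ such that the following holds for $\kappa\ge C_Kc^2$. Under any order of depth at most $Kc$, steady or not, PGC-FR has $\Gamma\le0$ whenever $\eta\ge C_K/(cL)$. Hence $\Gamma\le19C_K/(c\kappa)$ for every $\eta$.
\end{theorem}

The proofs for this section are in Appendices~\ref{app:lanelem}--\ref{app:fr}.

\section{Conclusion}

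In our model, mixed staleness improves the worst-case rate of the original PGC by only a constant factor. Among steady orders, this changes at depth $2c$: for large $n$ and $\kappa$, and large powers of two $c$ dividing $n$, the best exponent of PGC-CR jumps from $\Theta(1/(c\kappa))$ to $c^{1-o(1)}/\kappa$. We leave open whether the threshold stays at $2c$ for orders that are not steady, whether the logarithmic loss is necessary, and the exact critical learning rate of the FR rotation.

\appendices

\section{Proof of Lemma~\ref{lem:univ}}
\label{app:univ}

Take $f_i(\beta)=a\beta^2/2$ for all $i$, with $a\in[\lambda,L]$ and $\beta^{(0)}=1$. The update is linear and the decoder is conditionally unbiased. So $q_t(a)=\E\beta^{(t)}$ equals $1$ for $t\le0$, and for $t\ge0$,
\begin{equation}
q_{t+1}=q_t-\eta a\textstyle\sum_lp^{(t)}_lq_{t-l},
\label{eq:poly}
\end{equation}
where $p^{(t)}$ is the age distribution at step $t$. Jensen's inequality gives $\Delta_T\ge\max_{a\in[\lambda,L]}q_T(a)^2$.

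Since $p^{(t)}_0=1/c$, the polynomial $q_T$ has degree $T$ and a leading coefficient of magnitude at least $(\eta/c)^T$. Chebyshev's bound for monic polynomials gives
\[
\max_{[\lambda,L]}|q_T|\ge\left(\frac{\eta(L-\lambda)}{4c}\right)^T.
\]
Hence $\Gamma\le0$ if $\eta\ge4c/(L-\lambda)$.

By \eqref{eq:poly}, $q_T(0)=1$ and $|q_T(a)|\le e^{\eta|a|T}$ for complex $a$. The map $a(z)=\lambda(\frac52-\frac34(z+1/z))$ sends the unit circle onto $[\lambda,4\lambda]$, vanishes at $z=3$, and has modulus at most $28\lambda/3$ on $|z|=9$. Hadamard's three-circles theorem for $q_T(a(z))$, with radii $1,3,9$, gives
\[
1\le e^{28\eta\lambda T/3}\max_{[\lambda,4\lambda]}|q_T|.
\]
Hence $\Gamma\le56\eta\lambda/3\le19\eta\lambda$. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:res}}
\label{app:res}

Since $S>0$ on $(0,\pi/\tau)$, we have $\omega\ge\pi/\tau$, and so $h\ge2c(\omega/\pi)^2\ge2c/\tau^2$. If $\eta>h/\lambda$, then $\eta\ge4c/(L-\lambda)$ and Lemma~\ref{lem:univ} applies. Otherwise, $a=h/\eta$ lies in $[\lambda,L]$. Transforming \eqref{eq:poly} gives, for large $|z|$,
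\[
\sum_{t\ge0}q_t(a)z^{-t}=\frac{z}{z-1}\left(1-\frac{h}{z-1+hP(z)}\right).
\]
By \eqref{eq:transfer}, $z-1+hP(z)$ vanishes at $z=e^{\ii\omega}$, so this rational function has a pole on the unit circle. Therefore $q_t(a)$ does not decay geometrically, and $\Gamma\le0$. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:crit}}
\label{app:crit}

Normalize so that $L=1$, $\beta^*=0$ and $f_i(0)=0$. We write $X\lesssim Y$ for $X\le B^{O(1)}Y$ with an absolute exponent. Note that $c,Q\le B$. For $t\in\mathbb Z$, let
\[
x_t=\beta^{(t)},\quad v_t=x_{t+1}-x_t,\quad g_t=\nabla F_t(x_t),
\]
and $\bar g_t=(p*g)_t=\sum_lp_lg_{t-l}$. Define $e_t$ by $v_t=-\eta(\bar g_t+e_t)$. For $t\ge0$, it is the decoding error. Put
\[
U_t=\textstyle\sum_{u=t-2B}^{t-1}\|v_u\|^2,\qquad\Phi_t=F(x_t)+U_t.
\]
A convex $1$-smooth $f$ with minimum value $0$ satisfies $\|\nabla f\|^2\le2f$ and $f(y)\le2f(x)+\|y-x\|^2$. Also $0\le F_j\le QF$ for all $j$. Hence, for $t-2B\le u\le t$,
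\begin{equation}
F_j(x_u)+\|\nabla F_j(x_u)\|^2\lesssim\Phi_t.
\label{eq:local}
\end{equation}
Likewise, the mean squared norm of the gradients stored at step $t$ is $\lesssim\Phi_t$.

Fix $0\le t_0\le T$, and let $V=\sum_{t=t_0}^T\|v_t\|^2$ and $\mathcal E=\sum_{t=t_0}^T\|e_t\|^2$.

\emph{Step 1: bounding the movement.}
Define
\[
Y_{t,k}(g)=\eta\sum_{u=t-k}^{t-1}\ip{g_t}{(p*g)_u}+\tfrac12\|g_t-g_{t-k}\|^2.
\]
Since $F_{t-k}=F_t$ is convex and $1$-smooth,
\begin{align}
&F_t(x_t)-F_{t-k}(x_{t-k})\notag\\
&\quad\le\ip{g_t}{x_t-x_{t-k}}-\tfrac12\|g_t-g_{t-k}\|^2\notag\\
&\quad=-Y_{t,k}(g)-\eta\textstyle\sum_{u=t-k}^{t-1}\ip{g_t}{e_u}.
\label{eq:cvx}
\end{align}
Let $\tilde g$ equal $g$ on $[t_0-2B,T]$ and vanish elsewhere. We have $z^{-1}+\dots+z^{-k}=(1-z^{-k})/(z-1)$, and $\frac12|1-z^{-k}|^2=\re(1-z^{-k})$ on the unit circle. So Parseval's identity and \eqref{eq:crit} give
\[
\sum_kw_k\sum_{t\in\mathbb Z}Y_{t,k}(\tilde g)\ge\gamma\eta\sum_{t\in\mathbb Z}\|(p*\tilde g)_t\|^2\ge\gamma\eta\sum_{t=t_0}^T\|\bar g_t\|^2.
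\]
We split the inner sum on the left into three ranges.
\begin{itemize}
\item The terms with $t<t_0$ total $\lesssim\Phi_{t_0}$, by \eqref{eq:local}.
\item The terms with $t>T$ total $\frac12\sum_{t=T-k+1}^T\|g_t\|^2$, which is at most $\sum_{t=T-k+1}^TF_t(x_t)$.
\item For $t_0\le t\le T$, we have $Y_{t,k}(\tilde g)=Y_{t,k}(g)$ and apply \eqref{eq:cvx}. The function values telescope. The last $k$ of them cancel the preceding bound, and the first $k$ total $\lesssim\Phi_{t_0}$.
\end{itemize}
It follows that
\[
\gamma\sum_{t=t_0}^T\|\bar g_t\|^2\le B^{O(1)}\Phi_{t_0}-\sum_kw_k\sum_{t=t_0}^T\sum_{u=t-k}^{t-1}\ip{g_t}{e_u}.
\]
In the terms with $u<t_0$, we have $\|e_u\|^2\lesssim\Phi_{t_0}$ and $\|g_t\|^2\lesssim\Phi_{t_0}+V$. In the other terms, we replace $g_t$ by $\nabla F_t(x_u)$, at a total cost $\lesssim\sqrt{V\mathcal E}$. Their sum becomes
\[
X=\sum_kw_k\sum_{u=t_0}^{T-1}\ \sum_{t=u+1}^{\min(u+k,T)}\ip{\nabla F_t(x_u)}{e_u}.
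\]
We now use $V\le2\eta^2(\sum_{t=t_0}^T\|\bar g_t\|^2+\mathcal E)$ and absorb the multiples of $\sqrt{V\Phi_{t_0}}$ and $\sqrt{V\mathcal E}$ by the AM--GM inequality:
\begin{equation}
V\le B^{O(1)}(\Phi_{t_0}+\mathcal E)-(4\eta^2/\gamma)X.
\label{eq:V}
\end{equation}

\emph{Step 2: the stragglers.}
In PGC-FR, $X=\mathcal E=0$.

In PGC-CR, $e_u$ has mean zero given the past, which determines $x_u$. So $\E X=0$. The variance bound for sampling without replacement gives $\E\|e_t\|^2\lesssim\E\Phi_t/n$.

In averaged FR, each partition has total weight $1/n$ in both $\hat g^{(t)}$ and $\bar g_t$, and stragglers affect at most $sc$ partitions. Hence $\|e_t\|\lesssim\sqrt{U_t}/n$ and $\|\nabla F(x_t)\|^2\lesssim\|v_t\|^2+U_t$. The second bound and smoothness give $F(x_{t+1})-F(x_t)\lesssim\|v_t\|^2+U_t$, so $\Phi_u\lesssim\Phi_{t_0}+V$ for $t_0\le u\le T$. For $u\le T-k$, the innermost sum in $X$ equals $k\ip{\nabla F(x_u)}{e_u}$. For each of the at most $k$ other values of $u$, its magnitude is $\lesssim\Phi_u/n$ by \eqref{eq:local}. Thus $|X|+\mathcal E\lesssim(\Phi_{t_0}+V)/n$.

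In all three cases, if $n\ge B^C$ with $C$ large enough, \eqref{eq:V} yields
\begin{equation}
\E V\lesssim\E\Phi_{t_0}+\tfrac1n\textstyle\sum_{t=t_0}^T\E\Phi_t.
\label{eq:EV}
\end{equation}

\emph{Step 3: the rate.}
Convexity and smoothness give $\ip{\nabla f_i(x_u)}{x_t}\ge f_i(x_t)-\frac12\|x_t-x_u\|^2$. Every decoder gives each partition total weight $1/n$, surely or in conditional expectation. Expanding $\|x_{t+1}\|^2$ therefore gives
\[
2\eta\,\E F(x_t)\le\E\big[\|x_t\|^2-\|x_{t+1}\|^2+\|v_t\|^2+\eta BU_t\big].
\]
Summing over $t$ and using $\|x_{t_0}\|^2\le2\Phi_{t_0}/\lambda$,
\[
\sum_{t=t_0}^T\E\Phi_t\le\frac{\E\Phi_{t_0}}{\eta\lambda}+B^{O(1)}(\E\Phi_{t_0}+\E V).
\]
We insert \eqref{eq:EV} and take $C$ so large that the coefficient of $\sum_t\E\Phi_t$ on the right is at most $1/2$. Letting $T\to\infty$ and enlarging $C$, the tail sums $\Sigma_t=\sum_{u\ge t}\E\Phi_u$ satisfy $\Sigma_t\le N\,\E\Phi_t$ for all $t\ge0$. Hence $\Sigma_{t+1}\le(1-1/N)\Sigma_t$ and
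\[
\E F(x_T)\le\Sigma_T\le N(1-1/N)^T\Phi_0.
\]
Since $\Phi_0=F(x_0)$, this is \eqref{eq:rate}. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:rot}}
\label{app:rot}

Let $L=1$ and $z=e^{\ii\omega}$. By symmetry, it suffices to check \eqref{eq:crit} for $\omega\in(0,\pi]$.

\emph{Part (a) for FR.}
Take $M=1-z^{-c}$. By \eqref{eq:transfer}, the left side of \eqref{eq:crit} equals
\[
c\,|P(z)|^2\left(2c\sin^2(\omega/2)/\eta+\cos c\omega\right).
\]
For $\eta<\eta^-_{\rm FR}$, the last factor is positive on $[0,\pi]$, and so bounded away from zero. Lemma~\ref{lem:crit} applies.

\emph{Part (a) for CR.}
Put $\psi=c\omega/2$ and
\[
r=\frac{\sin\psi\,\sin(\pi/2c)}{\sin(\psi/c)},\qquad J=1-r^2+\frac{\cot(\omega/2)\sin c\omega}{c}.
\]
We claim that $J\ge0$ and that $1-r^2$ has the sign of $\omega-\pi/c$. For $\omega\ge2\pi/c$, both follow from $r^2\le1/3$ and $\cot(\omega/2)\le c/\pi$.

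For $0<\psi<\pi$, let
\[
\chi(\psi)=-c\,(\ln r)'=\cot(\psi/c)-c\cot\psi.
\]
The expansion of the cotangent shows that $\chi$ is an odd power series with positive coefficients. So $\chi$ is increasing and convex, with $\chi(0)=0$. In particular, $r$ decreases and equals $1$ at $\psi=\pi/2$, which gives the sign claim. Let $\chi_0=\chi(\pi/2)=\cot(\pi/2c)$. Since $\cos\psi\,(\cos\frac\psi c-\cos\frac\pi{2c})\ge0$,
\[
\frac Jr=\frac1r-r+\frac{2\cos\psi\cos(\psi/c)}{c\sin(\pi/2c)}\ge\frac1r-r+\frac{2\chi_0}{c}\cos\psi.
\]
The right side vanishes at $\psi=\pi/2$, and its derivative is
\[
\tfrac1c\left((r+1/r)\chi-2\chi_0\sin\psi\right).
\]
For $\psi\ge\pi/2$ the derivative is nonnegative, as $\chi\ge\chi_0$. For $\psi\le\pi/2$ it is nonpositive, as $r+1/r\le2r\le\pi\sin\psi/\psi$ and $\chi\le2\psi\chi_0/\pi$. This proves $J\ge0$.

Let $W=1+\eta_{\rm CR}P(z)/(z-1)$. By \eqref{eq:transfer},
\[
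\re W=1-r^2,\qquad\im W=-\frac{\sin^2(\pi/2c)\sin c\omega}{2\sin^2(\omega/2)}.
\]
With $\mu=(c-2)\sin^2(\pi/2c)>0$ and $M_0=\mu+1-z^{-1}$, we get
\[
\re[M_0W]=\tfrac12\eta_{\rm CR}J+(\cos\tfrac\pi c-\cos\omega)(1-r^2)\ge0.
\]
For $\eta<\eta_{\rm CR}$, let $Z=1/\eta+P(z)/(z-1)$. Then
\[
\re[M_0Z]\ge\mu(1/\eta-1/\eta_{\rm CR})>0.
\]

It remains to remove the constant term of $M_0$. Decreasing $\eta$ preserves \eqref{eq:crit}, so we may take $\eta$ close to $\eta_{\rm CR}$. As $r(0^+)>1$, there is then an interval $(0,\omega_1]$ on which $\im Z<0$ and $\re Z$ is negative and bounded. Let
\[
m(z)=\tfrac{2}{H(H+1)}\textstyle\sum_{k=1}^H(H+1-k)z^{-k}.
\]
Positivity of the Fej\'er kernel gives $\re m\ge-1/H$. Also $\im m\le0$, because
\[
\sum_{k=1}^H(H+1-k)\sin k\omega=\frac{(H+1)\sin\omega-\sin(H+1)\omega}{4\sin^2(\omega/2)}.
\]
So $\re[mZ]\le O(1/H)$ on $(0,\omega_1]$, while $m\to0$ uniformly on $[\omega_1,\pi]$. For large $H$, the real part of $(M_0-\mu m)Z$ is therefore bounded below by a positive constant. Since $|P|\le1$, Lemma~\ref{lem:crit} applies with $M=(M_0-\mu m)/(1+\mu)$.

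\emph{Part (b) for CR.}
Apply Lemma~\ref{lem:res} with $\omega=\pi/c$.

\emph{Part (b) for FR.}
We use the interpolation theorem of~\cite{thg}. Finitely many triples $(x_t,g_t,\phi_t)$ are points, gradients and values of a $1$-smooth $\lambda$-strongly convex function if and only if every ordered pair has nonnegative \emph{slack}
\begin{multline*}
\phi_t-\phi_u-\ip{g_u}{x_t-x_u}-\tfrac12\|g_t-g_u\|^2\\
-\tfrac{\lambda}{2(1-\lambda)}\|x_t-x_u-(g_t-g_u)\|^2.
\end{multline*}
Slack is additive over orthogonal components. We prescribe a trajectory in $\mathbb C\times\mathbb R$.

In $\mathbb C$, let $\omega=2\pi/(3c)$ and
\[
\xi=-\frac{z-1}{\eta P(z)}=\frac{\eta^+_{\rm FR}}{\sqrt3\,\eta}\,e^{-\ii\pi/6},
\]
so that $|\xi|<1/\sqrt3$. Set $x_0=0$, $g_t=0$ for $t\le0$, $g_t=\xi z^t$ for $t\ge2$, and $x_{t+1}=x_t-\eta(p*g)_t$. Then $x_t-z^t$ is constant for $t>c$. The free value $g_1$ contributes $-\eta g_1$ to this constant, and we choose it to make the constant zero. Set $\phi_t=\frac12\re\xi$ for $t>c$, and $\phi_t=0$ otherwise.

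For $t,u>c$ with $t\equiv u\pmod c$, the two triples coincide or differ by a rotation through $\pm2\pi/3$. In the second case, the slack at $\lambda=0$ is
\[
\re[\bar\xi(1-e^{\pm2\pi\ii/3})]-\tfrac32|\xi|^2\ge\tfrac{\sqrt3}{2}|\xi|-\tfrac32|\xi|^2>0.
\]
Between such a triple and the optimum $(0,0,0)$, the slack at $\lambda=0$ is $(\re\xi-|\xi|^2)/2>0$ in both directions. These inequalities persist for small $\lambda>0$.

In $\mathbb R$, use the true iterates $y_t$ for the losses $ay^2/2$, with $y_0=1$ and $a=1/(8c\eta)<1$. By induction, $(1-2\eta a)y_t\le y_{t+1}<y_t$, so the $y_t$ are positive and strictly decreasing. For $\lambda<a$, the slack is $\frac{(1-a)(a-\lambda)}{2(1-\lambda)}(y_t-y_u)^2\ge0$. It is bounded away from zero over all pairs of distinct indices that involve a step in $[0,c]$, including pairs with the optimum.

Scale the planar points and gradients by $\zeta>0$, and the planar values by $\zeta^2$. There are only finitely many distinct planar triples. So for a small $\zeta$, the total slack is nonnegative within each set formed by the optimum, step $0$, and the steps in one residue class modulo $c$. Given $T$, let $f_i$ interpolate the set of the class $i+1$ up to step $T$. PGC-FR then follows the prescribed trajectory, so $\Delta_T\ge\lambda\zeta^2$ for all $T>c$. Thus $\Gamma\le0$, and decreasing $\lambda$ only enlarges the class of losses. \hfill$\blacksquare$

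\section{Proof of Theorem~\ref{thm:barrier}}
\label{app:barrier}

Let $\omega_0\in[\pi/\tau,\pi]$ be the first positive zero of $S$. We first bound it from above. Let $D=\lceil8/\epsilon^2\rceil$, let $\mathcal K(y)=\sin^2(\pi Dy)/(D\sin^2\pi y)$ be the Fej\'er kernel, and put
\[
\Psi(x)=\int_0^x(\mathcal K(y)-1)\,dy=\sum_{k=1}^{D-1}\Big(1-\frac kD\Big)\frac{\sin2\pi kx}{\pi k}.
\]
We have $\int_0^{1/2}\mathcal K=\frac12$, and $\mathcal K(y)\le1/(4D(1-y)^2)$ on $[\frac12,1)$. Hence, for $0\le x\le1-\epsilon/4$,
\[
\Psi(x)\le\tfrac12+\tfrac1{D\epsilon}-x\le\tfrac12+\tfrac\epsilon8-x.
\]
Let $\tau'=(2-\epsilon/2)c$. Then $\ell/\tau'\le1-\epsilon/4$ and $\E\ell/\tau'>\frac12+\frac\epsilon8$, so $\E\Psi(\ell/\tau')<0$. The sine coefficients of $\Psi$ are positive, so $S(2\pi k/\tau')<0$ for some $1\le k<8/\epsilon^2$. Therefore $\omega_0\le34/(\epsilon^2c)$.

Next let $x=\pi/(2\tau)$. Then $S(\omega_0-x)>0$ and $S(x)\ge\frac2\pi x\,\E\ell\ge\frac12$. The sum-to-product formula and the Cauchy--Schwarz inequality give
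\begin{align*}
\tfrac12&\le S(x)+S(\omega_0-x)\le2\,\E|\sin(\omega_0\ell/2)|\\
&\le\sqrt{2(1-\E\cos\omega_0\ell)}.
\end{align*}
So $1-\E\cos\omega_0\ell\ge1/8$, and Lemma~\ref{lem:res} applies with $h\le8c\omega_0^2\le10^4/(\epsilon^4c)$. For smaller learning rates, Lemma~\ref{lem:univ} gives the bound on $\Gamma$. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:lanes}}
\label{app:lanelem}

For large $c$, $A$ is an even integer and $A\ge R$. Let $J=\log_2c$. Define a random scale $Y$ that equals $2^{-j}A$ with probability $\epsilon/(8J)$ for each $j=0,\dots,J-1$, and equals $H$ with probability $1-\epsilon/8$. Choose $H$ so that $\E Y=2A$. Then $2A\le H\le(2+\epsilon/2)A$. Given $Y$, let $X$ be uniform on $(0,Y]$. Then $\E X=A$ and
\[
\E[\sin\theta X\mid Y]=\frac{1-\cos\theta Y}{\theta Y}\ge0.
\]
This is at least $0.24$ when $\theta Y\in[\frac12,1]$. For each $\theta$ in $I=[1/(2A),1]$, one of the $J$ scales has this property, so $\E\sin\theta X\ge6\delta$ on $I$.

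Draw independent copies $X_0,\dots,X_{R-1}$. At a fixed $\theta\in I$, Hoeffding's inequality shows that $\frac1R\sum_r\sin\theta X_r<5\delta$ with probability at most $e^{-R\delta^2/2}\le c^{-3}$. This average is $3c$-Lipschitz in $\theta$. A union bound over $c^2$ equally spaced points shows that, with probability at least $3/4$, it is at least $4\delta$ on all of $I$. By Chebyshev's inequality, $|\sum_rX_r-RA|\le6A\sqrt R$ with probability at least $3/4$. Fix an outcome with both properties.

Let $a_r=\lceil X_r\rceil\le(2+\epsilon)A$. For $\theta\le\delta$, rounding changes the average by at most $\delta$. Also $|\sum_ra_r-RA|\le7A\sqrt R$. We now correct the sum. If it is too large, at least $R/5$ of the $a_r$ exceed $A/2$, and each can be lowered by up to $A/2$. If it is too small, at least $R/3$ of them are at most $3A/2$, and each can be raised by up to $A/2$. Changing at most $22\sqrt R$ values therefore makes the mean exactly $A$, and changes the average by at most $44/\sqrt R\le\delta$.

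For $1/(2A)\le\theta\le\delta$, the average is now at least $2\delta\ge2\theta$. For $\theta\le1/(2A)$, every $a_r\theta$ is below $\pi/2$, so the average is at least $\frac2\pi A\theta\ge2\theta$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:lanes}}
\label{app:lanes}

The depth is $R^2\max_ra_r\le(2+\epsilon)c$. We check \eqref{eq:crit} with $Q=R^2$ and $M=1-z^{-Q}$. Let $z=e^{\ii\omega}$ with $0<|\omega|\le\pi$, and let $\theta\in[-\pi,\pi]$ be congruent to $Q\omega$ modulo $2\pi$. Write
\[
\Lambda=\frac1{4c\sin^2(\omega/2)},\quad\E z^{-\ell}=\frac1R\sum_re^{-\ii a_r\theta}=u-\ii v.
\]
By \eqref{eq:transfer}, the left side of \eqref{eq:crit} is
\[
G=\frac{1-\cos\theta}{\eta L}+\Lambda\big[v\sin\theta-(1-\cos\theta)(1-u)\big].
\]

If $|\theta|\le\delta$, Lemma~\ref{lem:lanes} gives $v\sin\theta\ge\frac32\theta^2$, while $(1-\cos\theta)(1-u)\le\theta^2$. So $G\ge\Lambda\theta^2/2$.

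If $|\theta|>\delta$, the bracket has magnitude at most $|M|\,|1-\E z^{-\ell}|\le2|\theta|$. Since $|\omega|\ge|\theta|/Q$, we have $\Lambda\le\pi^2Q^2/(4c\theta^2)$. With $1-\cos\theta\ge2\theta^2/\pi^2$ and our choice of $\eta$,
\[
\frac{1-\cos\theta}{\eta L}\ge\frac{8c\,\theta^4}{\pi^4Q^2\eta L}\,\Lambda\ge4|\theta|\Lambda.
\]
So $G\ge2|\theta|\Lambda\ge\Lambda\theta^2/2$ in this case too.

Finally, $|1-\E z^{-\ell}|\le A|\theta|\le c|\theta|$ gives $|P(z)|^2\le c\Lambda\theta^2$. Thus \eqref{eq:crit} holds with $\gamma=1/(2c)$, and Lemma~\ref{lem:crit} applies with $B=3c$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:fr}}
\label{app:fr}

Put $\tau=Kc$. By Lemma~\ref{lem:univ}, we may assume $\eta\le8c/L$. By taking $C_K$ large, we may therefore assume that $c$ and $\eta L\tau$ are as large, and $\eta\lambda\tau$ as small, as we need in terms of $K$.

\emph{Step 1: isolated evaluations.}
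We claim that for some $\delta=\delta(K)>0$, every window of $3\tau$ steps contains three consecutive intervals $I_-,I,I_+$ with
\[
|I_-|=|I_+|=H\ge\delta\tau,\qquad H^2\ge256\tau|I|,
\]
such that a set $\mathcal A$ of at least $\delta n$ partitions is evaluated in $I$ but not in $I_-\cup I_+$.

Let $r_0=\tau$ and $r_{j+1}=\lfloor r_j^2/(10^4\tau)\rfloor$ for $0\le j<6K$. For large $c$, all these numbers are $\Omega_K(\tau)$. Each step evaluates $n/c$ partitions, so at least half of the partitions are evaluated at most $6K$ times in the window. For each such $D_i$, fix an evaluation time $t_i$ in the middle third. For some $j$, it has no evaluation at any $t$ with $r_{j+1}<|t-t_i|\le r_j$. By the pigeonhole principle, $\Omega_K(n)$ partitions share the same $j$ and have $t_i$ within $r_{j+1}$ of a common step $t^*$. Taking $I=\{t:|t-t^*|\le2r_{j+1}\}$ and $H=r_j-3r_{j+1}$ proves the claim.

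\emph{Step 2: the losses.}
Fix $M\ge1$ and use coordinates $x_0,y_0,x_1,y_1,\dots,x_M$. Initially $x_0=1$ and all others are zero. Each $f_i$ is $\frac\lambda2\|\beta\|^2$ plus some links. A \emph{link} from coordinate $u$ to coordinate $w$, with offset $b\ge0$, speed $V$ and holders $\mathcal A$, adds $\varphi(u-w-b)$ to $f_i$ for $i\in\mathcal A$, where $\varphi(0)=0$ and
\[
\varphi'(r)=\min\Big\{\frac L8\max(r,0),\ \frac{nV}{\eta|\mathcal A|}\Big\}.
\]
In each step, the link moves an amount in $[0,V]$ from $u$ to $w$. It moves exactly $V$ if $\varphi'$ is saturated in all stored gradients of $\mathcal A$.

Let $T_m=4m\tau$. For $m<M$, apply Step~1 to the window $[T_m+\tau,T_{m+1})$ and add two links.
\begin{itemize}
\item The \emph{slow} link goes from $x_m$ to $y_m$. It has offset $0$, speed $1/(32\tau)$, and all partitions as holders.
\item The \emph{fast} link goes from $y_m$ to $x_{m+1}$. It has speed $2/H$ and holders $\mathcal A$. Its offset $b_m$ is the largest value of $y_m$ up to the first step of $I_-$, in the run without this link and the later ones.
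\end{itemize}
Since $\mathcal A$ is not evaluated in $I_-$, the fast link and all later links have no effect before $I$. Until then, all coordinates after $y_m$ stay zero. The links form a path, so each $f_i$ is $\lambda$-strongly convex, $(\lambda+L/2)$-smooth, and minimized at $0$.

Up to time $T_{m+1}$, the coordinates $x_m,y_m,x_{m+1}$ change during at most $8\tau$ steps, and links change them by $O(1/(\delta\tau))$ per step. They therefore stay $O_K(1)$. The total effect of the regularizer on each of them is at most $\nu=O_K(\eta\lambda\tau)$, and we may assume $\nu\le\delta/1000$.

\emph{Step 3: the error persists.}
We show by induction that $x_m\ge1$ at time $T_m$. Given this, $x_m\ge\frac78-\nu$ and $y_m\le\frac14+\nu$ throughout $[T_m,T_{m+1}]$, so $x_m-y_m\ge\frac12$. As $\eta L\tau$ is large, the slow link runs at full speed throughout $[T_m+\tau,T_{m+1})$, which contains $I_-$. Hence at every step of $I$,
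\[
y_m-x_{m+1}-b_m\ge\frac H{32\tau}-\frac{4|I|}{H}-2\nu\ge\frac\delta{128}.
\]
If $\eta L\tau\ge2048/\delta^3$, every evaluation of $\mathcal A$ in $I$ saturates the fast link. These gradients stay stored throughout $I_+$, so the link moves an amount $2$ into $x_{m+1}$. The next slow link removes at most $1/8$ by time $T_{m+1}$. Thus $x_{m+1}\ge1$ at time $T_{m+1}$.

It follows that $\Delta_{T_M}\ge1/\kappa$ for every $M$, so $\Gamma\le0$. For smaller learning rates, Lemma~\ref{lem:univ} gives the bound on $\Gamma$. \hfill$\blacksquare$

\end{document}
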